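\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}
\title{Performance recovery of centralized filtering with private time-varying sensors: a communication gap between Gaussian and all other log-concave noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under Gaussian noise, optimal filtering is a consensus optimization problem and can be solved at a geometric rate. This paper shows that, with private time-varying output matrices, such fast recovery fails in the worst case for every other log-concave noise law. Let the state have dimension $n$, and let each estimator broadcast $nB$ bits per subiteration. For each non-Gaussian log-concave density, large $n$ and small $\varepsilon$, we construct a system with zero system matrix, one sensor having this noise and one Gaussian sensor. On any graph, every distributed filter whose mean squared error is within a factor $1+\varepsilon$ of the centralized optimum needs $\Omega(\min\{n,1/\varepsilon\}/B)$ subiterations per sample for this system. Conversely, suppose that the log-likelihoods are concave with bounded and collectively detectable curvature. Then a filter using a spanning tree and shared randomness attains this accuracy at all times with $O(D+1/\varepsilon)$ subiterations, up to powers of $\log(1/\varepsilon)$, where $D$ is the diameter. Its word length $B$, measured by entropy, is logarithmic, and the constants depend only on a condition number.
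\end{abstract}
\end{frontmatter}

\section{Introduction}
A distributed filter is judged by how closely it reproduces the centralized optimal estimate and by how much it communicates. For linear systems with Gaussian noise, the two goals are quite compatible. Consensus based Kalman filters \cite{Olfati,Battistelli} approach the centralized filter as the number $l^*$ of subiterations per sample grows \cite{Battilotti}, and the gap can decay exponentially in $l^*$ \cite{Qian}.

Ryu and Back \cite{RyuBack} gave a structural reason for this. The correction step minimizes a sum of private costs, so it can be handed to a distributed optimization algorithm. Their filter solves one consensus problem for the estimate and a second one for the covariance. The second does not involve the measurements and can be solved gradually over time. They propose constrained estimation as a next application, and related optimization based observers have appeared since \cite{DeCarli}.

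Convex costs and constraints correspond to log-concave noise. For example, uniform noise gives linear inequality constraints. Minimizing a sum of such costs still takes communication polylogarithmic in the accuracy \cite{TsitsiklisLuo}. However, the minimizer is the posterior mode, whereas centralized performance is attained by the posterior mean. Distributed particle filters aim at the mean \cite{Hlinka}, but importance sampling generally degrades exponentially with the dimension \cite{Rebeschini}. This leaves the question of which noise laws allow performance recovery at the cost of optimization.

The main contribution answers this question for scalar log-concave noise laws, in the worst case over private time-varying output matrices: only the Gaussian law does. For every other law, a relative excess error $\varepsilon$ can require order $n/\varepsilon$ bits per sample when the state dimension $n$ is at least $1/\varepsilon$ (Theorem \ref{thm:lower}). The bound holds for all algorithms and all graphs, already for $F=0$ and two sensors, one of which is Gaussian. It covers uniform, Laplace and logistic noise. The reason is that non-Gaussian noise ties the two problems of \cite{RyuBack} together. From an accurate estimate, one sensor can read off many quadratic forms of the other sensor's covariance matrix, and these are expensive to communicate.

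The second contribution shows that the exponent is sharp when the log-likelihoods have bounded and collectively detectable curvature (Theorem \ref{thm:upper}). The resulting filter allows unstable $F$, and its guarantee is uniform in time and dimension. It is assembled from known tools: moving horizons \cite{Rao}, multilevel Langevin sampling \cite{Giles} and parallel Picard iteration \cite{ShenLee,Anari}. Dimension-free forgetting for log-concave filters was proved, under different hypotheses, by Whiteley \cite{Whiteley}.

The closest lower bounds known to us concern the Bayes risk itself rather than its excess \cite{XuRaginsky}, or expectations under arbitrary private distributions \cite{Gopalan}, which are related to the Gap-Hamming problem \cite{Chakrabarti}. They do not treat linear sensors with a prescribed noise law. Our proof uses the cavity method \cite{TalagrandBook} and relations of adaptive TAP type \cite{Opper}. These relations normally compute a mean from cavity variances; we use them in the opposite direction.

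Section \ref{sec:problem} states the problem. The filter is given in Section \ref{sec:filter} and analyzed in Section \ref{sec:stability}. Section \ref{sec:lower} proves the lower bound and can be read directly after Section \ref{sec:problem}. Section \ref{sec:conclusion} lists what remains open.

\noindent{\bf Notation}: $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|X\|_q=(\E|X|^q)^{1/q}$. Symmetric matrices are ordered in the semidefinite sense. $\mathrm I(\cdot\,;\cdot)$ and $\mathrm{KL}$ are mutual information and relative entropy, in nats. $O_P$ and $o_P$ denote orders in probability. The density of $\mathsf N(0,d)$ is $\gamma_d$, and $p_d=p*\gamma_d$.

\section{Distributed Filtering and its Communication Cost}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_{i,k}x_k+v_{i,k},
\end{equation}
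where $x_k\in\R^n$, $i=1,\dots,N$, and measurements start at $k=1$. The initial state is Gaussian with covariance $P_0$, and $w_k\sim\mathsf N(0,Q)$ with $Q>0$. The initial state, the noise vectors and the family $\{H_{i,k}\}$ are mutually independent. The pair $(H_{i,k},y_{i,k})$ is revealed at time $k$ to estimator $i$ alone. All probability laws are public.

\begin{assum}\label{as:basic}
The graph is undirected and connected, with diameter $D$. The noise $v_{i,k}$ has density $e^{-\varphi_i}$, where $\varphi_i$ is convex with values in $\R\cup\{+\infty\}$.
\end{assum}

Let $Y_k$ collect the data of all sensors up to time $k$. The centralized optimal filter and its error are
\[
\hat x_k=\E\{x_k|Y_k\},\qquad \mathrm{mmse}_k=\E|x_k-\hat x_k|^2 .
\]

A \emph{distributed filter} performs $l^*$ subiterations at each time. In a subiteration, every estimator broadcasts one countably valued message to its neighbors. Messages and estimates may be any measurable functions of the estimator's data, the messages it received earlier, and random variables that are independent of the system and possibly shared.

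The filter has \emph{word length} $B$ if each message has entropy at most $nB$ bits. A vector in $\R^n$ stored with $B$ bits per entry is an example. Some such restriction is needed, because one exact real number can encode all the data.

Estimator $i$ achieves \emph{$\varepsilon$-recovery} at time $k$ if its estimate satisfies $\E|x_k-\hat x_{i,k}|^2\le(1+\varepsilon)\,\mathrm{mmse}_k$. By orthogonality, this is equivalent to
\begin{equation}\label{eq:goal}
\E|\hat x_{i,k}-\hat x_k|^2\le\varepsilon\,\mathrm{mmse}_k .
\end{equation}
This concerns the actual error. The recovery property in \cite{RyuBack} concerns the bias and the internally computed covariance.

Write $\ell_{i,k}(x)=\varphi_i(y_{i,k}-H_{i,k}x)$. The next assumption is used only for the upper bound.

\begin{assum}\label{as:curv}
Each $\varphi_i$ is $C^2$. There are $\beta<\infty$ and $\Theta\ge0$, with $(F,\Theta^{1/2})$ detectable, such that almost surely
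\[
\textstyle\Theta\le\sum_i\nabla^2\ell_{i,k}(x)\le\beta I_n\quad\text{for all }x,k .
\]
\end{assum}

For constant Gaussian sensors, one can take $\Theta=\sum_iH_i^\top R_i^{-1}H_i$, where $R_i=\Cov(v_{i,k})$. If $F$ is Schur stable, $\Theta=0$ is allowed.

Fix $K_0$ such that $F-K_0\Theta^{1/2}$ is Schur stable. Put $Q_1=FP_0F^\top+Q$ and $Q_t=Q$ for $t\ge2$, and define
\begin{align*}
m^{-1}&=\textstyle(\|K_0\|^2+\|Q_1\|)\big(\sum_{t\ge0}\|(F-K_0\Theta^{1/2})^t\|\big)^2,\\
\bar\beta&=\beta+\|Q^{-1}\|(1+\|F\|)^2,\qquad \kappa=\bar\beta/m .
\end{align*}

Two classical inequalities will be used. First, let a density be proportional to $e^{-U}$, where $U(z)-\alpha|z|^2/2$ is convex and possibly infinite valued. Then \cite{BL}
\begin{equation}\label{eq:BL}
\Var f\le\alpha^{-1}\E|\nabla f|^2 .
\end{equation}
Second, a vector $Z$ with law $\nu$ can be coupled with $Z'\sim\mathsf N(0,\sigma^2I)$ so that \cite{TalagrandT2}
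\begin{equation}\label{eq:T2}
\E|Z-Z'|^2\le2\sigma^2\,\mathrm{KL}(\nu\,\|\,\mathsf N(0,\sigma^2I)).
\end{equation}

\section{A Two-Stage Distributed Filter}\label{sec:filter}
In this section and the next, Assumptions \ref{as:basic} and \ref{as:curv} hold, and $C$ denotes constants depending only on $\kappa$. We rescale the state so that $\bar\beta=1$, which changes neither $\kappa$ nor \eqref{eq:goal}. Then $\|Q_t\|\le\kappa$ and $(1+\|F\|)^2\le\kappa$. We also replace $x_0$ by its mean and give $w_0$ covariance $Q_1$.

For a window length $L$, let $s=\max\{0,k-L\}$. For $\xi=(\xi_{s+1},\dots,\xi_k)$, with $\xi_s:=z$, define
\begin{equation}\label{eq:U}
U_z(\xi)=\sum_{t=s+1}^k\Big[\tfrac12|Q_t^{-1/2}(\xi_t-F\xi_{t-1})|^2+\sum_i\ell_{i,t}(\xi_t)\Big].
\end{equation}
Let $\Psi_k(z)$ be the mean of $\xi_k$ under the density proportional to $e^{-U_z}$. The Markov property gives
\begin{equation}\label{eq:markov}
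\hat x_k=\E\{\Psi_k(x_s)|Y_k\}.
\end{equation}
The filter approximates $\Psi_k$ at its own earlier estimate of $x_s$. Its first stage minimizes $U_z$, which is the consensus problem of \cite{RyuBack} over a window. Its second stage moves from the minimizer to the mean.

All estimators hold the same iterates, and they communicate only to evaluate $\nabla U_z$. Estimator $i$ rounds $\nabla\ell_{i,t}$ to the grid $(\delta/N)\mathbb Z^n$. The rounded vectors are summed up a breadth-first spanning tree, and the total is sent back down. Each entry of $\nabla U_z$ is then known to all estimators with the same error, at most $\delta$. With pipelining, a batch of $M$ gradients takes at most
\begin{equation}\label{eq:batch}
2(D+ML)\ \text{subiterations}.
\end{equation}

For the second stage, let $R(\xi)=\xi-\nabla U_z(\xi)$. Given a starting point $\xi^\circ$, a standard Brownian motion $\mathsf w$ and a step $\eta\in[0,1]$, define a map on paths $X$ over $[0,T]$ by
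\begin{equation}\label{eq:picard}
\begin{split}
(\mathcal T_\eta X)(t)=e^{-t}\xi^\circ+\int_0^te^{u-t}\big[&R(X(\lfloor u\rfloor_\eta))\,du\\
&+\sqrt2\,d\mathsf w_u\big].
\end{split}
\end{equation}
Here $\lfloor u\rfloor_\eta=\eta\lfloor u/\eta\rfloor$ and $\lfloor u\rfloor_0=u$. For $\eta>0$, one application needs $T/\eta$ gradients, which can be requested together.

The filter is Algorithm \ref{alg}. Its parameters are $\delta$ and the positive integers $L,K,J,T$. The Brownian motions are shared and are drawn afresh at each $k$.

\begin{algorithm}[t]
\caption{Two-stage filter, estimator $i$ at time $k$}\label{alg}
\begin{algorithmic}[1]
\State Set $z=\hat x_{i,s}$, where $\hat x_{i,0}=x_0$, and $\xi_t=F^{t-s}z$.
\State Repeat $\xi\leftarrow R(\xi)$ $K$ times, and call the result $\xi^\circ$.
\State If all noises are Gaussian, return $\hat x_{i,k}=\xi^\circ_k$.
\State For $j=0,\dots,J$, take $2^{J-j}$ Brownian motions, all independent.
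\State For each motion of level $j$, apply $\mathcal T_\eta$ $K$ times to the constant path $\xi^\circ$, for $\eta=2^{-j}$ and, if $j\ge1$, for $\eta=2^{1-j}$. Process all paths in common batches.
\State For each motion, record the value at $T$ of the first path, minus that of the second if $j\ge1$.
\State Average within each level and add the $J+1$ averages to get $\hat\xi$. Return $\hat x_{i,k}=\hat\xi_k$.
\end{algorithmic}
\end{algorithm}

\section{Stability and Performance Analysis}\label{sec:stability}
Lemma \ref{lem:window} shows that detectability makes the window problem well conditioned and makes it forget $z$. Lemma \ref{lem:mlmc} bounds the error of the second stage. Theorem \ref{thm:upper} combines them by induction on time.

\begin{lem}\label{lem:window}
It holds that $\kappa^{-1}I\le\nabla^2U_z\le I$ and $n\le\mathrm{mmse}_k\le\kappa n$. If $k>L$, then $\Psi_k$ is Lipschitz with constant $2\kappa e^{-(L-1)/(2\sqrt\kappa)}$.
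\end{lem}
\begin{pf} See Appendix \ref{app:window}. \hfill$\square$\end{pf}

\begin{lem}\label{lem:mlmc}
Fix $Y_k$, $z$ and $\xi^\circ$. Let $\xi^*$ minimize $U_z$, and put $\Delta=\sqrt{nL}+|\xi^\circ-\xi^*|$. Then
\begin{align*}
\E|\hat\xi_k-\Psi_k(z)|^2\le C\Delta^2\big[&(J+1)2^{-J}+e^{-2T/\kappa}\\
&+(J+1)^2(e^{-2K/\kappa}+\delta^2)\big].
\end{align*}
If $\delta\le1$, every point $X$ queried in the second stage satisfies $\|X-\xi^*\|_2\le C\Delta$.
\end{lem}
\begin{pf} See Appendix \ref{app:mlmc}. \hfill$\square$\end{pf}

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:basic} and \ref{as:curv} hold, let $0<\varepsilon\le1/2$, and put $\Lambda=\log(2/\varepsilon)$. With suitable parameters, Algorithm \ref{alg} achieves $\varepsilon$-recovery at every estimator and every time, with word length $B\le C\log(2N/\varepsilon)$ and
\[
l^*\le C\Lambda\,(D+\Lambda^5/\varepsilon).
\]
If all noises are Gaussian, then $l^*\le C\Lambda(D+\Lambda)$. The constant $C$ depends only on $\kappa$.
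\end{thm}
\begin{pf}
We show by induction on $k$ that $\|\hat x_{i,k}-\hat x_k\|_2^2\le\varepsilon n$. By Lemma \ref{lem:window}, this implies \eqref{eq:goal}. The induction hypothesis gives $\|z-x_s\|_2^2\le2\kappa n$.

If $k\le L$, then $\Psi_k(z)=\hat x_k$. Otherwise, use \eqref{eq:markov}, which remains valid when the shared randomness is added to the conditioning. With Lemma \ref{lem:window} and a suitable $L\le C\Lambda$, it yields
\begin{equation}\label{eq:forget}
\|\Psi_k(z)-\hat x_k\|_2\le\tfrac12\sqrt{\varepsilon n}.
\end{equation}

Let $\mathbf x=(x_{s+1},\dots,x_k)$. Given $(x_s,Y_k)$, its density is proportional to $e^{-U_{x_s}}$. Integration by parts gives
\[
\E|\nabla U_{x_s}(\mathbf x)|^2=\E\tr\nabla^2U_{x_s}(\mathbf x)\le nL.
\]
Since $|\nabla U_z-\nabla U_{x_s}|\le|z-x_s|$, strong convexity gives $\|\mathbf x-\xi^*\|_2\le C\sqrt{nL}$. The prediction in line 1 is within $C^L\sqrt n$ of $\mathbf x$ in $\|\cdot\|_2$. The map $R$ contracts by the factor $1-1/\kappa$ and fixes $\xi^*$. Hence
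\[
\|\xi^\circ-\xi^*\|_2\le e^{-K/\kappa}C^L\sqrt n+\kappa\delta\sqrt{nL}.
\]
For suitable $K\le C\Lambda$ and $\delta=\varepsilon^2/C$, this is at most $\frac12\sqrt{\varepsilon n}$.

In the Gaussian case, $\xi^*_k=\Psi_k(z)$, so \eqref{eq:forget} closes the induction. By \eqref{eq:batch}, $l^*\le2K(D+L)$.

In general, we have $\E\Delta^2\le CnL$. Take $2^J$ of order $\Lambda^2/\varepsilon$ and $T,K$ of order $\Lambda$, with large enough constants, and decrease $\delta$ by a constant factor if necessary. Lemma \ref{lem:mlmc} then gives $\|\hat\xi_k-\Psi_k(z)\|_2\le\frac12\sqrt{\varepsilon n}$, and the induction closes again. There are $2K$ batches, each with at most $2(J+1)2^JT\le C\Lambda^4/\varepsilon$ gradients. The bound on $l^*$ follows from \eqref{eq:batch}.

It remains to bound the word length. Let $g=\nabla\ell_{i,t}(x_t)$. Since $0\le\nabla^2\ell_{i,t}\le I$, for each $u\in\R^n$,
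\[
1=\E\int e^{-\varphi_i(v-H_{i,t}u)}dv\ge\E\,e^{-u^\top g-|u|^2/2}.
\]
Averaging over $\pm u$ and letting $u\to0$ gives $\E|g|^2\le n$. Every queried point is within $(2/\varepsilon)^C\sqrt n$ of $\mathbf x$ in $\|\cdot\|_2$. So each message is an integer vector $q$, in units of $\delta/N$, with $\E|q|^2\le n\sigma^2$ and $\sigma=(2N/\varepsilon)^C$. Such a vector has entropy at most $\frac n2\log_2(2\pi e(\sigma^2+1/12))$ bits. \hfill$\square$
\end{pf}

\section{A Lower Bound for Every Non-Gaussian Log-Concave Noise}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let $p$ be a log-concave density on $\R$ that is not Gaussian. There are $c,\varepsilon_0,n_0>0$, depending only on $p$, such that for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$ there is a system \eqref{eq:sys} with the following properties.
\begin{enumerate}
\item $F=0$, $Q=I_n$, and only estimators $1$ and $2$ take measurements. Their noises have independent entries, with density $p$ for sensor $1$ and $\gamma_1$ for sensor $2$. The output matrices are i.i.d.\ in time, with at most $n$ rows and norm at most $2$.
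\item On any graph, if a distributed filter of word length $B$ achieves $\varepsilon$-recovery at some estimator at some time, then
\[
l^*B\ge c\min\{n,1/\varepsilon\}.
\]
\item If an estimator at distance $D$ from estimator $2$ achieves $\varepsilon$-recovery, then also $l^*\ge D$.
\end{enumerate}
\end{thm}

We first describe the sensors for a block $x\sim\mathsf N(0,I_b)$ of the state, omitting the time index. Let $2\le r\le b$.

\emph{Sensor 1.} Let $G\in\R^{r\times b}$ have independent $\mathsf N(0,1/b)$ entries and rows $h_j^\top$. Put $H=G$ if all singular values of $G$ lie in $[\frac12,2]$, and $H=[I_r\ 0]$ otherwise. The measurement is $y=Hx+v$, where the entries of $v$ have density $p$.

\emph{Sensor 2.} Let $W$ be independent of $G$ and standard Gaussian in the space of symmetric $b\times b$ matrices with the Frobenius inner product. Put
\[
P=\tfrac12I_b+W/(8\sqrt b)
\]
if $\|W\|\le2\sqrt b$, and $P=\frac12I_b$ otherwise. Thus $\frac14I\le P\le\frac34I$. The output matrix is $(P^{-1}-I)^{1/2}$ and the noise is standard Gaussian. Given the data of sensor 2, we have $x\sim\mathsf N(\mu,P)$ for a vector $\mu$ known to estimator 2.

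Let $\mathcal Z(y)$ be the density of $y$ given $H$ and the data of sensor 2. It is a smooth positive function of $y-H\mu$. Differentiating it in $\mu$ shows that the centralized estimate is
\begin{equation}\label{eq:tweedie}
\hat x=\mu+PH^\top\hat s,\qquad\hat s=-\nabla\log\mathcal Z(y).
\end{equation}

The next two lemmas concern sequences of blocks with
\begin{equation}\label{eq:regime}
r\to\infty,\qquad r/b\to0 .
\end{equation}
In this regime, $\|W\|/\sqrt b\to\sqrt2$ and the extreme singular values of $G$ tend to $1$ in probability \cite{Davidson}. So the two exceptional cases above have vanishing probability. Define
\[
S(e,d)=-\frac{p_d'(e)}{p_d(e)},\qquad\Phi(e,d)=\big(S(e,d),\ e-d\,S(e,d)\big).
\]
The first lemma shows how the quadratic forms $h_j^\top Ph_j$ enter the centralized estimate.

\begin{lem}\label{lem:cavity}
Under \eqref{eq:regime}, there are random variables $e_j,d_j$, and a random variable $\tau$ common to all $j$, such that
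\begin{align}
(\hat s_j,\ y_j-h_j^\top\hat x)&=\Phi(e_j,d_j)+o_P(b^{-1/2}),\label{eq:cav1}\\
d_j&=h_j^\top Ph_j+\tau+o_P(b^{-1/2}).\label{eq:cav2}
\end{align}
Moreover, $d_j\to\frac12$ in probability, and $e_j$ converges in law to the density $p_{1/2}$. All statements are uniform in $j$.
\end{lem}
\begin{pf} See Appendix \ref{app:cavity}. \hfill$\square$\end{pf}

The second lemma shows that little communication leaves these forms uncertain.

\begin{lem}\label{lem:forms}
Under \eqref{eq:regime}, let $\Pi$ be a random element with $\mathrm I(\Pi;G,W)=o(rb)$. Let $j,j'$ be uniform on $\{1,\dots,r\}$, independent of each other and of $(\Pi,G,W)$. Put $A=h_jh_j^\top-h_{j'}h_{j'}^\top$, and let $\mathcal C$ be the conditional covariance operator of $W$ given $\Pi$. Then
\[
\langle A,\mathcal CA\rangle\ge1-o_P(1).
\]
\end{lem}
\begin{pf} See Appendix \ref{app:forms}. \hfill$\square$\end{pf}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
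For integers $a\ge8$ and $n\ge b\ge2a$, put $r=\lfloor b/a\rfloor$. Split the state into $\lfloor n/b\rfloor$ blocks of size $b$, and use independent copies of the above sensors for each block and each time. Sensor 2 measures the remaining coordinates through the identity matrix. This system has property (1), and $\mathrm{mmse}_k\le3n/4$.

\emph{Claim.} There are $a$ and $b_0$, depending only on $p$, such that for $n\ge b\ge b_0$ no filter with $l^*B\le b/a^2$ achieves $1/(a^2b)$-recovery at any estimator and time.

The claim implies (2) on taking $b=\min\{n,\lfloor1/(a^2\varepsilon)\rfloor\}$.

For (3), suppose $l^*<D$. The estimator in question then receives nothing that depends on the current data of sensor 2. Sensor 1 has at most $n/8$ rows, so the mean squared error is at least $7n/8$. This rules out $\varepsilon<1/6$.

Suppose now that the claim is false. Then for each $a$ there is a counterexample with $b\ge e^a$. We let $a\to\infty$, so that \eqref{eq:regime} holds, and derive a contradiction.

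\emph{Step 1: reduction to two parties and one block.}
Let $Z_0$ consist of $x_k$, all data before time $k$, and all randomness of the filter. Call the current copies of $G$ and the current noise of sensor 1 the \emph{input} of estimator 1. Define the input of estimator 2 likewise, with $W$. The two inputs and $Z_0$ are mutually independent.

Let $\Pi$ consist of $Z_0$ and the messages broadcast by estimators 1 and 2 at time $k$. The messages and estimates of all other estimators are functions of $\Pi$. Each message of estimator 1 or 2 is a function of $Z_0$, its own input, and the earlier messages of these two. Given $Z_0$, the input pairs producing a given message sequence therefore form a product set. Hence the two inputs are conditionally independent given $\Pi$.

The messages in $\Pi$ have total entropy at most $2l^*nB$. The pairs $(G,W)$ of different blocks are independent, so their mutual informations with $\Pi$ sum to at most $2l^*nB$. There are at least $n/(2b)$ blocks. By \eqref{eq:goal} and Markov's inequality, some block satisfies
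\begin{equation}\label{eq:block}
\mathrm I(\Pi;G,W)\le12b^2/a^2,\qquad\E|\check x-\hat x|^2\le6/a^2,
\end{equation}
where $\check x$ is that block of the successful estimate. We consider only this block from now on. By independence of the blocks, $\hat x$ is given by \eqref{eq:tweedie}.

Append two messages to $\Pi$. First, one of the two parties, which can compute $\check x$, announces its rounding $\tilde x$ to $b^{-1}\mathbb Z^b$. Then estimator 2 announces the rounding $\tilde u$ of $P^{-1}(\tilde x-\mu)$ to the same grid. Both vectors have second moment $O(b)$, so their entropy is $O(b\log b)$. Conditional independence of the inputs is preserved. Since $r\sim b/a$ and $b\ge e^a$, we still have $\mathrm I(\Pi;G,W)=o(rb)$.

Estimator 1 forms $\tilde s=(HH^\top)^{-1}H\tilde u$ and $\tilde v=y-H\tilde x$. By \eqref{eq:tweedie}, \eqref{eq:block} and the bounds on $H$ and $P$,
\[
\E|\tilde s-\hat s|^2+\E|\tilde v-(y-H\hat x)|^2=O(a^{-2}+b^{-1})=o(r/b).
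\]
Take $j,j'$ as in Lemma \ref{lem:forms}, independent of everything else. Averaging over $j$ and using \eqref{eq:cav1}, we get
\begin{equation}\label{eq:obs}
(\tilde s_j,\tilde v_j)=\Phi(e_j,d_j)+o_P(b^{-1/2}),
\end{equation}
and likewise for $j'$.

\emph{Step 2: estimator 1 learns the quadratic forms.}
Let $\psi(e,d)=\log p_d(e)$, with primes denoting derivatives in $e$. The heat equation gives $\partial_d\psi=\frac12(\psi''+\psi'^2)$. Hence the Jacobian determinant of $\Phi$ is
\[
-S\,\partial_eS-\partial_dS=\tfrac12\psi'''.
\]
If $\psi'''(\cdot,\frac12)$ vanished identically, $p_{1/2}$ would be Gaussian. Dividing characteristic functions, $p$ would then be Gaussian too. So $\psi'''(e_0,\frac12)\ne0$ for some $e_0$. This is the only use of non-Gaussianity.

By the inverse function theorem and Lipschitz extension, there are $\rho>0$ and a Lipschitz function $\Gamma:\R^2\to\R$ such that
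\[
\Gamma(\Phi(e,d))=d\quad\text{if }|e-e_0|\le2\rho,\ |d-\tfrac12|\le2\rho .
\]
Estimator 1 can compute
\begin{align*}
\mathcal J&=\{j:\ |\tilde v_j+\tilde s_j/2-e_0|\le\rho\},\\
q_j&=8\sqrt b\,\big(\Gamma(\tilde s_j,\tilde v_j)-|h_j|^2/2\big).
\end{align*}
By \eqref{eq:obs} and Lemma \ref{lem:cavity}, $\tilde v_j+\tilde s_j/2=e_j+o_P(1)$. Thus
\[
\Pr\{j\in\mathcal J\}\to\pi_0:=\int_{e_0-\rho}^{e_0+\rho}p_{1/2}(e)\,de>0.
\]
The event $\mathcal A=\{j,j'\in\mathcal J\}$ has probability $\E(|\mathcal J|/r)^2\ge\pi_0^2-o(1)$.

On $\mathcal A$, relations \eqref{eq:obs} and \eqref{eq:cav2} give $q_j=h_j^\top Wh_j+8\sqrt b\,\tau+o_P(1)$, and likewise for $j'$. The unknown $\tau$ cancels in the difference. With $X=\langle W,A\rangle$, we obtain
\begin{equation}\label{eq:learn}
(X-q_j+q_{j'})1_{\mathcal A}=o_P(1).
\end{equation}

\emph{Step 3: contradiction.}
Let $\mathcal F$ be generated by $\Pi$, $j$, $j'$ and the input of estimator 1. Then $A$, $\mathcal A$, $q_j$ and $q_{j'}$ are $\mathcal F$-measurable. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F$. It also satisfies \eqref{eq:learn}, so $(X-X')1_{\mathcal A}=o_P(1)$.

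The moments $\E X^4=3\E|A|^4$ are bounded, so this convergence holds in mean square. That is,
\[
\E\{1_{\mathcal A}\Var(X|\mathcal F)\}\to0 .
\]
On the other hand, conditional independence of the inputs gives $\Var(X|\mathcal F)=\langle A,\mathcal CA\rangle$. By Lemma \ref{lem:forms}, the same expectation has lower limit at least $\pi_0^2>0$. This contradiction proves the claim. \hfill$\square$

\begin{rem}
Suppose that $-\log p$ is $C^2$ with second derivative at most $\beta_p$, as for logistic noise. The system of Theorem \ref{thm:lower} then satisfies Assumption \ref{as:curv} with $\Theta=0$ and $\kappa=4\beta_p+4$. Fix a graph and the word length of Theorem \ref{thm:upper}, and consider systems of all dimensions with at most this $\kappa$ and with noise entries distributed as $p$ or $\gamma_1$. Up to powers of $\log(2N/\varepsilon)$, the worst-case number of subiterations for recovery at all estimators is $D+1/\varepsilon$ if $p$ is not Gaussian. It is at most $D$ if $p$ is Gaussian.
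\end{rem}

\begin{rem}
Time variation of the output matrices is essential to this example. If they were fixed and known, the two estimators could simply exchange their measurements. The constants in Theorem \ref{thm:lower} come from a limiting argument and are not explicit.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
With private time-varying output matrices, the Gaussian law is the only scalar log-concave noise law for which centralized performance can always be recovered at the cost of consensus optimization. Every other law can force order $1/\varepsilon$ words per state coordinate, up to the word length. Under bounded and collectively detectable curvature, this order is also sufficient up to logarithms.

Two questions remain. The lower bound covers nonsmooth laws such as the uniform one, but our upper bound does not. The optimal rate for many sensors with fixed output matrices behind a narrow link is not determined here either.

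\section*{Appendices}
\appendix
\section{Proof of Lemma \ref{lem:window}}\label{app:window}
The upper bound on the Hessian follows from $\bar\beta=1$. For the lower bound, take $u=(u_{s+1},\dots,u_k)$, and put $u_s=0$ and $\omega_t=u_t-Fu_{t-1}$. Then
\[
u_t=(F-K_0\Theta^{1/2})u_{t-1}+K_0\Theta^{1/2}u_{t-1}+\omega_t .
\]
Young's convolution inequality and the Cauchy--Schwarz inequality give
\[
m|u|^2\le\sum_t\big(|Q_t^{-1/2}\omega_t|^2+u_t^\top\Theta u_t\big)\le u^\top\nabla^2U_z\,u .
\]

These bounds also hold with $s=0$ for every $k$, that is, for the posterior of the whole trajectory. Its covariance is at most $\kappa I$ by \eqref{eq:BL}. By the Cram\'er--Rao inequality, it is at least the inverse of the mean Hessian, hence at least $I$. This bounds $\mathrm{mmse}_k$.

For the last assertion, run stationary Langevin diffusions for $U_z$ and $U_{z'}$ with the same Brownian motion. Their difference satisfies $\dot u=-\mathbf H(t)u+g$. Here $\mathbf H(t)\ge\kappa^{-1}I$ is block tridiagonal, with off-diagonal blocks of norm at most $1$. The vector $g$ is supported on the first block, and $|g|\le|z-z'|$.

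Let $\theta=1/(2\sqrt\kappa)$, and let $\mathbf D$ multiply block $t$ by $e^{\theta(t-s-1)}$. The symmetric part of $\mathbf D\mathbf H\mathbf D^{-1}$ differs from $\mathbf H$ by at most $2(\cosh\theta-1)\le1/(2\kappa)$ in norm. Therefore
\[
\tfrac{d}{dt}|\mathbf Du|\le-|\mathbf Du|/(2\kappa)+|z-z'| .
\]
Integrate, take expectations and let $t\to\infty$. The last block of $\E u$ is $\Psi_k(z)-\Psi_k(z')$, which gives the result.

\section{Proof of Lemma \ref{lem:mlmc}}\label{app:mlmc}
Use the norm $\|X\|_*=\sup_{t\le T}\|X(t)\|_2$. Each $\mathcal T_\eta$ contracts by $1-1/\kappa$ in this norm; let $X^\eta$ be its fixed point. The stochastic integral in \eqref{eq:picard} has second moment at most $nL$. Hence $\|\mathcal T_\eta\xi^*-\xi^*\|_*\le\Delta$, and so $\|X^\eta-\xi^*\|_*\le\kappa\Delta$.

The path $X^0$ solves $dX=-\nabla U_z(X)dt+\sqrt2\,d\mathsf w$. Its increments over times at most $\eta$ have norm at most $\eta\kappa\Delta+\sqrt{2\eta nL}$. Consequently,
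\begin{equation}\label{eq:strong}
\|X^\eta-X^0\|_*\le\kappa\|\mathcal T_\eta X^0-X^0\|_*\le C\sqrt\eta\,\Delta .
\end{equation}
Under the stationary law, $\E|\xi-\xi^*|^2\le\kappa nL$ by integration by parts. Synchronous coupling with a stationary solution shows that $\E X^0(T)$ is within $Ce^{-T/\kappa}\Delta$ of the stationary mean.

Suppose first that $\hat\xi$ is computed from the exact fixed points. Its expectation telescopes to $\E X^{\eta}(T)$ with $\eta=2^{-J}$. So its squared bias is at most $C\Delta^2(2^{-J}+e^{-2T/\kappa})$. A value recorded at level $j$ has total variance at most $C\Delta^22^{-j}$, by \eqref{eq:strong} for $j\ge1$ and by the first paragraph for $j=0$. After averaging $2^{J-j}$ independent values, each level contributes at most $C\Delta^22^{-J}$.

Finally, after $K'\le K$ iterations with rounded gradients, a path is within $Ce^{-K'/\kappa}\Delta+\kappa\delta\sqrt{nL}$ of its fixed point. This proves the statement on queried points. The absolute values of the path weights in $\hat\xi$ sum to $2J+1$, which gives the remaining error term.

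\section{Proof of Lemma \ref{lem:cavity}}\label{app:cavity}
We may assume $H=G$. Indeed, the models with and without the exceptional case have the same data and posterior on an event of probability tending to one. The rows are then exchangeable, which gives uniformity in $j$. Here $C$ denotes absolute constants.

\emph{The cavity measure.}
Write $x=\mu+P^{1/2}z$. Let $\Omega$ be the orthogonal projection onto the span of all vectors $P^{1/2}h_l$, and let $\Omega_j$ be the projection obtained by omitting $l=j$. Let $\nu$ be the posterior given all data except $(h_j,y_j)$. It is independent of $h_j$.

Under $\nu$, the vector $z$ satisfies \eqref{eq:BL} with $\alpha=1$. Moreover, $(I-\Omega_j)z$ is standard Gaussian on the range of $I-\Omega_j$ and is independent of $\Omega_jz$. Put
\begin{align*}
\zeta&=P^{1/2}\Omega_j(z-\E_\nu z),\qquad\tau_j=\E_\nu|\zeta|^2/b\le r/b,\\
\sigma_j^2&=h_j^\top P^{1/2}(I-\Omega_j)P^{1/2}h_j,\\
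d_j&=\sigma_j^2+\tau_j,\qquad e_j=y_j-h_j^\top\E_\nu x .
\end{align*}
Given $h_j$, the variable $h_j^\top(x-\E_\nu x)$ is, under $\nu$, the sum of $h_j^\top\zeta$ and an independent $\mathsf N(0,\sigma_j^2)$ variable. Let $f$ be its density.

For symmetric $M$ independent of $h_j$, the form $h_j^\top Mh_j$ has conditional mean $\tr M/b$ and variance $2|M|^2/b^2$. Hence
\begin{equation}\label{eq:sigma}
\sigma_j^2=h_j^\top Ph_j-\tr(P\Omega_j)/b+O_P(\sqrt r/b).
\end{equation}
In particular, $\sigma_j^2$ and $d_j$ tend to $\frac12$ in probability.

\emph{Gaussian approximation.}
Let $\zeta^1,\zeta^2$ be independent copies of $\zeta$ under $\nu$. Let $\mathsf R$ be their $2\times2$ Gram matrix divided by $b$, so that $\E_\nu\mathsf R=\tau_jI_2$.

Applying \eqref{eq:BL} to $\phi$ and to $(\phi-\E\phi)^2$ gives $\|\phi-\E\phi\|_4\le C\|\nabla\phi\|_4$. This yields first $\|\zeta\|_4\le C\sqrt r$, and then
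\begin{equation}\label{eq:overlap}
\|\mathsf R-\tau_jI_2\|_4\le C\sqrt r/b ,
\end{equation}
with norms taken under $\nu\otimes\nu$.

Fix $t\in\R$, and let $g(u)$ be $e^{\mathrm itu}$ or $ue^{\mathrm itu}$. Subtract its mean under $\mathsf N(0,\tau_j)$ to obtain $\tilde g$. For $M\ge0$, let
\[
\Xi(M)=\E\{\tilde g(Z_1)\overline{\tilde g(Z_2)}\},\qquad(Z_1,Z_2)\sim\mathsf N(0,M).
\]
Integrating over $h_j$ first, we find
\[
\E_{h_j}|\E_\nu\tilde g(h_j^\top\zeta)|^2=\E_\nu\Xi(\mathsf R).
\]

Expand $\Xi$ along the segment from $\tau_jI_2$ to $\mathsf R$. The constant term is zero, and the linear term has mean zero. By the heat equation, second derivatives of $\Xi$ are Gaussian means of fourth derivatives of $\tilde g(u_1)\overline{\tilde g(u_2)}$. On the segment, they are therefore at most $C(1+t^4)(1+\tr\mathsf R)$ in absolute value. With \eqref{eq:overlap}, this gives $\E_\nu\Xi(\mathsf R)\le C(1+t^4)r/b^2$.

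Thus the function $\chi(t)=\E_\nu e^{\mathrm ith_j^\top\zeta}-e^{-\tau_jt^2/2}$ satisfies
\[
\E_{h_j}\big(|\chi(t)|^2+|\chi'(t)|^2\big)\le C(1+t^4)r/b^2 .
\]
It follows that $\int(1+|t|)e^{-t^2/8}(|\chi|+|\chi'|)\,dt=O_P(\sqrt r/b)$.

The Fourier transform of $f-\gamma_{d_j}$ is $e^{-\sigma_j^2t^2/2}\chi(t)$, and $\sigma_j^2\in[\frac14,1]$ with probability tending to one. By Fourier inversion, the three functions
\[
f-\gamma_{d_j},\qquad(f-\gamma_{d_j})',\qquad u\,(f-\gamma_{d_j})(u)
\]
are $O_P(\sqrt r/b)$ in the supremum norm.

\emph{Proof of \eqref{eq:cav1}.}
Let $Z=p*f$. Convolve the three functions with $p$, and use $u\gamma_d(u)=-d\gamma_d'(u)$. Uniformly in $e$, and up to errors $O_P(\sqrt r/b)$,
\begin{gather*}
Z(e)=p_{d_j}(e),\qquad Z'(e)=p_{d_j}'(e),\\
\int u\,p(e-u)f(u)\,du=-d_jp_{d_j}'(e).
\end{gather*}
The function $Z$ is the density of $e_j$ given $h_j$ and the other data. So $e_j$ converges in law to $p_{1/2}$. In particular, $e_j$ is tight and $1/Z(e_j)=O_P(1)$.

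Since $\mathcal Z(y)$ is $Z(e_j)$ times a factor free of $y_j$, we have $\hat s_j=-Z'(e_j)/Z(e_j)$. By Bayes' rule,
\[
y_j-h_j^\top\hat x=e_j-\frac1{Z(e_j)}\int u\,p(e_j-u)f(u)\,du .
\]
As $\sqrt r/b=o(b^{-1/2})$, relation \eqref{eq:cav1} follows.

\emph{Proof of \eqref{eq:cav2}.}
Let $\bar\nu$ be the full posterior, and put
\[
V=\E_{\bar\nu}|P^{1/2}\Omega(z-\E_{\bar\nu}z)|^2,\qquad\tau=(V-\tr(P\Omega))/b .
\]
These do not depend on $j$. A log-concave density is bounded, so $d\bar\nu/d\nu\le\varrho:=\sup p/Z(e_j)=O_P(1)$. By the Cauchy--Schwarz inequality,
\[
|\E_{\bar\nu}\phi-\E_\nu\phi|\le(\varrho\Var_\nu\phi)^{1/2}.
\]
For linear $\phi$, this and \eqref{eq:BL} give $|\E_{\bar\nu}z-\E_\nu z|^2\le\varrho$.

Now take $\phi=|P^{1/2}\Omega(z-\E_\nu z)|^2$. Then $\Var_\nu\phi\le4r$ by \eqref{eq:BL}, and $\E_{\bar\nu}\phi=V+O_P(1)$. Also, $\E_\nu\phi=b\tau_j+\tr(P(\Omega-\Omega_j))$. Hence
\[
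\tau_j-\tr(P\Omega_j)/b=\tau+O_P(\sqrt r/b).
\]
Together with \eqref{eq:sigma}, this proves \eqref{eq:cav2}.

\section{Proof of Lemma \ref{lem:forms}}\label{app:forms}
Let $\lambda_l$ be the eigenvalues of $\mathcal C$. Let $\Omega$ project onto the eigenvectors with $\lambda_l<\frac12$; it is a function of $\Pi$. Gaussian laws maximize entropy for a given covariance, so
\[
\mathrm I(\Pi;W)\ge\tfrac12\E\sum_l(\lambda_l-1-\log\lambda_l)\ge0.09\,\E\tr\Omega .
\]
Thus $\E\tr\Omega=o(b^2)$. By the definition of $\Omega$,
\[
\langle A,\mathcal CA\rangle\ge\tfrac12|(I-\Omega)A|^2 .
\]

Apply \eqref{eq:T2} conditionally on $\Pi$. This gives a matrix $G'$ that has the law of $G$, is independent of $\Pi$, and satisfies
\[
\E|G-G'|^2\le2\,\mathrm I(\Pi;G)/b=o(r).
\]
A uniformly chosen row of $G-G'$ therefore tends to zero in mean square. Define $A'$ from $G'$ as $A$ is defined from $G$. Then $|A-A'|=o_P(1)$, and $|A'|^2\to2$ in probability.

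For a fixed symmetric $M$ with $|M|=1$, we have $\E\langle A',M\rangle^2\le4/b^2$. Since $A'$ is independent of $\Omega$,
\[
\E|\Omega A'|^2\le4\,\E\tr\Omega/b^2\to0 .
\]
Hence $|(I-\Omega)A|^2\to2$ in probability, which proves the lemma.

\end{document}
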